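# THE COST OF CORRELATION FOR ONE REWEIGHTED LEAST-SQUARES STEP

Claude

*Autonomous unpublished manuscript*

## Abstract

One step of FOCUSS, or of a linear recursive feature machine, computes the minimum-norm interpolant $a$ and refits the same data with feature scales $|a_i|^q$. With $n$ independent Gaussian features and a $k$-sparse target of equal magnitudes, it needs about $(nk^q)^{1/(q+1)}$ samples. With correlated features, a relevant feature may be uncorrelated with the response. We ask whether one step can still use such a feature, and at what cost. We determine the limit of the step for every well-conditioned correlation matrix and every target, whenever the sample size $m$ satisfies $1\ll m\ll n$. The known sample scale is the first of an infinite sequence, $m_r=n(k/n)^{q/((2r-1)q+1)}$. For $q=1$ and fixed $k$ these scales are $n^{1/2},n^{3/4},n^{5/6},\dots$, and a single autoregressive design realizes all of them. Beyond $m_r$, at almost every sample size, the error is controlled by that of $r$ conjugate gradient iterations on the population problem. For summable correlations this gives the exact worst-case error between consecutive scales. The exceptional sample sizes exist: doubling noiseless data can raise the error from zero to a constant. A growing power closes the sample gap for independent features, but under correlation no monotone weight rule does.

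## 1 Introduction

FOCUSS, iteratively reweighted least squares, and linear recursive feature machines share one update. They fit a linear model, enlarge the features that received large coefficients, and fit again (Gorodnitsky & Rao, 1997; Daubechies et al., 2010; Radhakrishnan et al., 2025). Anonymous (2026) found the sample cost of the first such update for independent Gaussian features. Up to a logarithm, it is $(nk^q)^{1/(q+1)}$ at any small fixed accuracy, and a power of order $\log n$ reduces it to $k\log n$. In that model the first fit identifies the relevant features early, and the difficulty lies in using them.

Correlation creates a different difficulty. Let the features form an autoregressive sequence with coefficient $\alpha$, and let the response be the first feature minus $\alpha$ times the second. The second feature is needed for prediction, but it is uncorrelated with the response. Basis pursuit still needs only order $\log n$ samples (Raskutti et al., 2010). A reweighting step, however, can favor this feature only if it leaves a trace in the first fit. *Can one step use a feature that is uncorrelated with the response, and how many samples does that take?*

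It can, at a larger polynomial cost. The minimum-norm estimate is centered near
$$t\Sigma\beta^\star-t^2\Sigma^2\beta^\star+t^3\Sigma^3\beta^\star-\cdots,\qquad t\approx m/n,$$
where $\Sigma$ is the covariance and $\beta^\star$ the target. A feature missing from the first term may appear in a later one. The $r$th term becomes usable at the scale
$$m_r=n\,(k/n)^{q/((2r-1)q+1)},\qquad r=1,2,\dots \tag{1}$$
The first $r$ terms span the space searched by $r$ conjugate gradient iterations. The sample size therefore plays the role of an iteration count.

**Contributions.**

- A deterministic limit for the output of the step, valid for every well-conditioned correlation matrix and every target, with an explicit term caused by data reuse (Theorem 1).
- Necessary and sufficient sample sizes for consistency, with no logarithmic gap. The example above costs $n^{3/4}$ samples at $q=1$ (Corollaries 3 and 4).
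- An upper bound by the conjugate gradient error, and a design that attains its worst case, including the constant (Theorems 6 and 7).
- The exact worst case at a prescribed sample size, which does not improve between $m_1$ and $n$ (Theorem 8).
- The bias of the step under noise, and a lower bound for all monotone weight rules (Section 4).

### 1.1 Relation to Existing Analyses

**Reweighting with random designs.** The closest work is Anonymous (2026). Its sample bounds assume $\Sigma=I$. Its Proposition 15 gives a correlated design on which $a$ misranks the support, and leaves the accuracy of the refit undecided. Our Proposition 10 adapts its comparison with an interpolant on inactive columns, an idea also used by Xu et al. (2026). Kaushik et al. (2024) treat independent features and fresh batches. Cheng et al. (2026) follow all iterations on reused isotropic data with more samples than features, and list general covariances as open. Cui & Lu (2026) study two-stage estimation on reused data when $m$ is proportional to $n$. The scales (1) all lie below that regime.

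**Screening and minimum-norm estimates.** Cancellation of marginal correlations is a known obstacle to screening (Fan & Lv, 2008; Genovese et al., 2009). Wang & Leng (2016) proposed screening by $a$ to avoid it. The approximation of $\mathbb Ea$ by a population ridge estimate is also known (Hastie et al., 2022; Dereziński et al., 2020). The latter paper obtains error $O(n^{-1/2})$ at a fixed aspect ratio. We need error $O(\sqrt m/n)$ as $m/n\to0$, and prove it by a standard leave-one-out argument. That many weak features act as a ridge penalty is familiar from Bartlett et al. (2020). The rank-one correction in Lemma 13 comes from the Gaussian identity behind spectral initialization (Candès et al., 2015).

**Polynomial approximation.** Conjugate gradients, their Chebyshev bound, and the sharpness of that bound are classical (Hestenes & Stiefel, 1952; Greenbaum, 1979). So are tridiagonal hard instances (Nesterov, 2004). Kong & Valiant (2018) use polynomial approximation to obtain accuracy-dependent sample exponents for a different task, estimating explained variance. What is new here is that these tools govern an estimator that performs only two least-squares solves.

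## 2 Estimator and Statistical Setting

The rows of $X\in\mathbb R^{m\times n}$ are independent $N(0,\Sigma)$ vectors, and $x_j$ denotes column $j$. The response is $y=X\beta^\star+\xi$, with deterministic $\beta^\star\ne0$ and independent noise $\xi\sim N(0,\sigma^2I_m)$. For $q>0$, the step is
$$a=X^\dagger y,\qquad \widehat\beta_q=\operatorname*{arg\,min}_{X\beta=y}\sum_{j}\frac{\beta_j^2}{|a_j|^{2q}}. \tag{2}$$
A zero denominator, here and below, forces that coordinate to vanish. The powers $q=1/2,1,2$ give the first updates of $\ell_1$-IRLS, Basic FOCUSS, and General FOCUSS.

**Notation and assumptions.** The matrix $\Sigma$ has unit diagonal and condition number at most $\kappa$, where $\kappa>1$. Its spectrum therefore lies in $[1/\kappa,\kappa]$. Write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$ and $S=\operatorname{supp}(\beta^\star)$. Since (2) is scale equivariant, we normalize $\|\beta^\star\|_\Sigma^2+\sigma^2=1$. The relative prediction error is
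$$E_q=\|\widehat\beta_q-\beta^\star\|_\Sigma/\|\beta^\star\|_\Sigma .$$
It is within a factor $\sqrt\kappa$ of the relative coefficient error.

All limits are taken with $m\to\infty$ and $m/n\to0$. The parameters $q,\kappa$, and $r,B$ below, are fixed, and constants $C,c$ may depend on them. The quantities $\Sigma,\beta^\star,\sigma,k$ may vary arbitrarily with $n$, so the limits are uniform over them. We write $f\ll g$ for $f/g\to0$.

**The limit problem.** Define $t>0$ and $b\in\mathbb R^n$ by
$$\operatorname{tr}\big[t\Sigma(I+t\Sigma)^{-1}\big]=m,\qquad b=\Sigma(I+t\Sigma)^{-1}\beta^\star. \tag{3}$$
Since $\operatorname{tr}\Sigma=n$, we have $m/n\le t\le m/(n-\kappa m)$. For $G\sim N(0,1)$, put
$$\gamma=\mathbb E|G|^{2q},\qquad \theta=\frac{2q}{2q+1},\qquad \ell_j=\frac{m^{q+1}|b_j|^{2q}}{\gamma n},$$
$$A=\Sigma-\theta\,\Sigma\beta^\star\beta^{\star\top}\Sigma,\qquad \beta^\circ=\frac{\beta^\star}{1+2q\sigma^2},\qquad Q(u)=(\beta^\circ-u)^\top A(\beta^\circ-u).$$
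Cauchy–Schwarz gives $(1-\theta)\Sigma\preceq A\preceq\Sigma$. Finally, let
$$u^\star=\operatorname*{arg\,min}_u\Big\{Q(u)+\sum_j u_j^2/\ell_j\Big\}. \tag{4}$$

## 3 Sample Complexity under Correlation

We first replace the random step by the deterministic problem (4). This requires no sparsity.

**Theorem 1 (Limit of one step).** *In the setting of Section 2, $\|\widehat\beta_q-u^\star\|_2\to0$ in probability.*

*Proof mechanism.* Each $a_j$ equals $tb_j$ plus a fluctuation of order $\sqrt m/n$. Most columns receive only the fluctuation, and together they act as a ridge penalty. Their weights were computed from $y$, so their weighted Gram matrix is $2q+1$ times larger along $y$ than in other directions. A residual parallel to $y$ is therefore cheap, which produces the rank-one term in $A$. Appendix A gives the proof.

For a diagonal matrix $\Pi$ with entries $\pi_j\in[0,1]$, let $u(\Pi)$ minimize
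$$Q(u)+\sum_j\frac{1-\pi_j}{\pi_j}\,u_j^2. \tag{5}$$
Then $u^\star=u(\Pi^\star)$, where $\pi_j^\star=\ell_j/(1+\ell_j)$.

**Proposition 2 (Stability in the weights).** *For each $\Pi$ there is a vector $v(\Pi)$ of norm at most $C$ such that, for every $\Pi'$,*
$$\|u(\Pi')-u(\Pi)\|_2\le C\|(\Pi'-\Pi)v(\Pi)\|_2. \tag{6}$$
*Moreover, $c\|(I-\Pi)\beta^\circ\|_2\le\|u(\Pi)-\beta^\circ\|_2\le C\|(I-\Pi)\beta^\circ\|_2$.*

*Proof.* Put $N(\Pi)=A^{-1}(I-\Pi)+\Pi$. Suppose $N(\Pi)v=w$, and let $\zeta=(I-\Pi)v$. Since $\zeta^\top\Pi v\ge0$, we have $\zeta^\top A^{-1}\zeta\le\zeta^\top w$. Hence both $\zeta$ and $\Pi v=w-A^{-1}\zeta$ have norm at most $C\|w\|_2$, so $\|N(\Pi)^{-1}\|\le C$.

Set $v(\Pi)=N(\Pi)^{-1}\beta^\circ$. The vector $u=\Pi v(\Pi)$ satisfies $A(\beta^\circ-u)=(I-\Pi)v(\Pi)$, which gives the optimality conditions of (5). Thus $u(\Pi)=\Pi v(\Pi)$. Now (6) follows from
$$N(\Pi')\{v(\Pi')-v(\Pi)\}=(A^{-1}-I)(\Pi'-\Pi)v(\Pi).$$
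The last upper bound is (6) based at $I$, where $u(I)=v(I)=\beta^\circ$. The lower bound follows from $(I-\Pi)\beta^\circ=(I-\Pi+\Pi A)(\beta^\circ-u(\Pi))$. □

For the rest of this section, $\sigma=0$. Theorem 1 and Proposition 2 immediately give a criterion that involves only the active coordinates.

**Corollary 3 (When the step is accurate).** *Let $\Delta^2=\sum_{i\in S}\beta_i^{\star2}/(1+\ell_i)^2$. Then $c\Delta-o_{\mathbb P}(1)\le E_q\le C\Delta+o_{\mathbb P}(1)$.*

To evaluate $\ell_i$, use the identity
$$b=\sum_{l=1}^r(-t)^{l-1}\Sigma^l\beta^\star+(-t)^r\Sigma^{r+1}(I+t\Sigma)^{-1}\beta^\star. \tag{7}$$
Say that coordinate $i$ has *depth* $d$ if $(\Sigma^l\beta^\star)_i=0$ for $1\le l<d$ and $|(\Sigma^d\beta^\star)_i|$ stays bounded away from zero. Depth one means that the feature is correlated with the response.

**Corollary 4 (Cost of depth).** *Let $\beta^\star$ be a fixed vector padded with zeros. Suppose every active coordinate has a depth, and let $r$ be the largest. Then $E_q\to0$ in probability if and only if*
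$$m\gg n^{1-q/((2r-1)q+1)}.$$
*For $\Sigma_{ij}=\alpha^{|i-j|}$ with any fixed $0<\alpha<1$, each $r\ge1$ occurs for some $r$-sparse target.*

*Proof.* At depth $d$, equation (7) gives $|b_i|\asymp(m/n)^{d-1}$, so $\ell_i\asymp m^q(m/n)^{2(d-1)q+1}$. By Corollary 3, consistency holds exactly when all active $\ell_i$ diverge. The largest depth gives the smallest $\ell_i$.

The autoregressive matrix has condition number at most $(1+\alpha)^2/(1-\alpha)^2$. Its inverse is tridiagonal, with positive diagonal and negative adjacent entries. Flipping the signs of alternate coordinates makes all these entries positive. Hence $\Sigma^{-s}e_1$ has support exactly $\{1,\dots,s+1\}$ and does not depend on $n>s+1$. Take $\beta^\star\propto\Sigma^{1-r}e_1$. For $0\le l<r$, the vector $\Sigma^l\beta^\star$ has support $\{1,\dots,r-l\}$, while $(\Sigma^r\beta^\star)_r\propto\alpha^{r-1}$. So coordinate $r$ has depth $r$, and the other active coordinates have depth one. □

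The case $r=2$ is the example of the introduction. No exponent below one therefore suffices for consistency on all sparse targets, even under arbitrarily weak correlation. For a fixed accuracy, however, deep coordinates can be ignored, because they carry little of the signal. To make this exact, define
$$f(\delta)=\frac{\delta^2}{1+2q\delta^2},\qquad \Psi(\delta)=\sqrt{f(\delta)+2q(2q+1)f(\delta)^2}=\frac{\delta\sqrt{1+4q(q+1)\delta^2}}{1+2q\delta^2}.$$
The function $\Psi$ increases from $\Psi(0)=0$ to $\Psi(1)=1$, and $\Psi(\delta)\sim\delta$ as $\delta\to0$.

**Proposition 5 (From objective value to prediction error).**

1. *Let $z$ be the $\Sigma$-orthogonal projection of $\beta^\star$ onto a subspace $V$, and let $\delta=\|\beta^\star-z\|_\Sigma$. Then $\min_VQ=f(\delta)$, attained at $z/(1+2q\delta^2)$.*
2. *If $F$ is the minimum value of (5) and $u=u(\Pi)$, then $Q(u)\le F$ and*
$$\|u-\beta^\star\|_\Sigma^2=Q(u)+2q(2q+1)F^2.$$

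*Proof.* We have $A\beta^\star=(1-\theta)\Sigma\beta^\star$. For $w\in V$, also $w^\top Az=\{1-\theta(1-\delta^2)\}\langle w,\beta^\star\rangle_\Sigma$. So $u=z/(1+2q\delta^2)$ is stationary on $V$, and its value is $\beta^{\star\top}A(\beta^\star-u)=f(\delta)$.

For part 2, stationarity under rescaling of $u$ shows that the penalty equals $u^\top A(\beta^\star-u)$. Hence $F=(1-\theta)\langle\beta^\star,\beta^\star-u\rangle_\Sigma$. Substitute this into $\|u-\beta^\star\|_\Sigma^2=Q(u)+\theta\langle\beta^\star,\beta^\star-u\rangle_\Sigma^2$. □

Run $r$ conjugate gradient iterations from zero on the population equations $\Sigma u=\Sigma\beta^\star$. Their error is
$$\delta_r=\min\big\{\|\beta^\star-z\|_\Sigma: z\in\operatorname{span}(\Sigma\beta^\star,\dots,\Sigma^r\beta^\star)\big\}.$$
With $T_r$ the Chebyshev polynomial of degree $r$, the classical bound is
$$\delta_r\le\chi_r:=1/T_r(1/\rho),\qquad \rho=(\kappa-1)/(\kappa+1).$$

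Fix $B\ge3$. Let $\mathcal C_k$ be the class of problems $(\Sigma,\beta^\star)$ of Section 2 with $|S|\le k$ and $\max_i\sum_j|\Sigma_{ij}|\le B$. For suitable $\kappa$ and $B$, it includes autoregressive designs and well-conditioned banded designs.

**Theorem 6 (Conjugate gradient upper bound).** *Fix $r\ge1$ and $\varepsilon>0$. Let $(\Sigma,\beta^\star)\in\mathcal C_k$ and $m_r\ll M\ll n$. For all but $o(M)$ of the integers $m\in(M,2M]$, with probability tending to one uniformly over them,*
$$E_q\le\Psi(\delta_r)+\varepsilon\le\Psi(\chi_r)+\varepsilon.$$
*For $r=1$ no sample size is excluded. Without the row-sum condition, the same statements hold with the bound $E_q\le\sqrt{(2q+1)\kappa}\,\delta_r+\varepsilon$.*

*Proof mechanism.* The conjugate gradient iterate serves as a competitor in (4). Where it is large, some coefficient of the polynomial in (7) is large. That polynomial can be small only for a few values of $t$, so the competitor usually pays a negligible penalty. Appendix B gives the proof.

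**Theorem 7 (Matching lower bound).** *Fix $r\ge1$ and let $r+1\le k\le n$. There is a problem in $\mathcal C_k$, independent of $m$ and $q$, for which*
$$E_q\ge\Psi(\chi_r)-o_{\mathbb P}(1)\qquad\text{whenever } m\ll m_{r+1}.$$
*If also $m\gg m_r$, then $E_q\to\Psi(\chi_r)$ in probability.*

Appendix C constructs this problem. Together, the two theorems show that the worst-case error at a typical sample size between $m_r$ and $m_{r+1}$ is exactly $\Psi(\chi_r)$. An accuracy $\varepsilon$ strictly between $\Psi(\chi_{r+1})$ and $\Psi(\chi_r)$ thus costs order $m_{r+1}$ samples in the worst case, provided $k\ge r+1$. For small $\varepsilon$ and $\kappa\ge2$, this $r$ is of order $\sqrt\kappa\log(1/\varepsilon)$. Under correlation, the requested accuracy enters the exponent of $n$.

**Table 1:** The scales $m_r$ for fixed $k$. Between $m_r$ and $m_{r+1}$, the worst-case error at typical sample sizes is $\Psi(\chi_r)$.

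| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $q=1/2$ | $n^{2/3}$ | $n^{4/5}$ | $n^{6/7}$ |
| $q=1$ | $n^{1/2}$ | $n^{3/4}$ | $n^{5/6}$ |
| $q=2$ | $n^{1/3}$ | $n^{5/7}$ | $n^{9/11}$ |
| $\chi_r$ | $\rho$ | $\rho^2/(2-\rho^2)$ | $\rho^3/(4-3\rho^2)$ |

### 3.1 More Samples Can Destroy an Accurate Fit

The exceptions in Theorem 6 cannot be removed, because the terms of (7) can cancel at one value of $t$.

**Theorem 8 (A prescribed sample size).** *Let $k\ge2$ and $m_1\ll m\ll n$. There is a problem in $\mathcal C_k$, depending on $m$, for which $E_q\to\Psi(\rho)$ in probability. If $m\gg m_2$, the same problem has $E_q\to0$ in probability with $\lfloor m/2\rfloor$ samples, and also with $2m$ samples.*

The proof is in Appendix C. By Theorem 6 with $r=1$, no problem in $\mathcal C_k$ has a larger limiting error. When the problem may be chosen after the sample size, the worst-case error is therefore $\Psi(\rho)$ throughout $m_1\ll m\ll n$.

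## 4 Ranking, Noise, and Other Weight Rules

Accurate estimation does not require a correct ranking. In Proposition 15 of Anonymous (2026), the support is $\{1,2\}$ and $\Sigma\beta^\star=(1,1,6/5,0,\dots)/\sqrt2$. That proposition shows that $a$ misranks the support with probability tending to one. Both active coordinates have depth one, so Corollary 4 gives $E_q\to0$ exactly when $m\gg n^{1/(q+1)}$. The misranking leaves the sample scale unchanged.

With noise, the rank-one term in $A$ causes a bias even when all relevant features are favored. Recall that $\sigma^2$ is the fraction of the response variance due to noise.

**Corollary 9 (Shrinkage under noise).** *If $\min_{i\in S}\ell_i\to\infty$, then $\|\widehat\beta_q-\beta^\star/(1+2q\sigma^2)\|_2\to0$ in probability.*

*Proof.* Here $\|(I-\Pi^\star)\beta^\circ\|_2\to0$. Apply Proposition 2 and Theorem 1. □

This holds for $\Sigma=I$ as well. The ridge penalty in the noisy consistency theorem of Anonymous (2026, Theorem 10) therefore cannot be dropped.

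Finally, consider any positive weights $p_j$ that are *monotone*, meaning that $p_i\le p_j$ whenever $|a_i|<|a_j|$. This includes growing powers, floors, and rules tuned on the data. For $\lambda>0$, let $\widehat\beta_{p,\lambda}$ minimize $\|X\beta-y\|_2^2+\lambda\sum_j\beta_j^2/p_j^2$. For $\lambda=0$, take the weighted minimum-norm interpolant.

**Proposition 10 (No monotone rule closes the gap).** *On the noiseless problem of Theorem 7, suppose $m=O\big(n(k/n)^{1/(2r+1)}\big)$. Then*
$$\inf_{p\ \mathrm{monotone},\ \lambda\ge0}\|\widehat\beta_{p,\lambda}-\beta^\star\|_\Sigma\ge\chi_r-o_{\mathbb P}(1).$$

Appendix C gives the proof. The sample scale is the limit of $m_{r+1}$ as $q\to\infty$. Already for a two-sparse target, every monotone rule needs more than order $n^{2/3}$ samples to be consistent.

## 5 Discussion and Limitations

The isotropic sample cost of one step is the first level of a hierarchy. Its higher levels come from small terms of the minimum-norm estimate, which reweighting turns into large differences between penalties. Conditioning limits how much signal can lie at each depth, and the conjugate gradient error measures that amount.

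The results are limits without convergence rates, whereas the isotropic bounds of Anonymous (2026) hold at finite sample sizes. They assume Gaussian rows and bounded condition number, which excludes strong factor models. The exact constant in Theorem 6 also uses bounded row sums. Consecutive scales $m_r$ are well separated only when $n/k$ is large.

We ran no simulations, but one comparison with reported data is available. For $\Sigma=I$, equal magnitudes, and $q=1$, problem (4) gives error $(1+m^2/(3nk))^{-1}+o(1)$. At $(n,k)=(16384,8)$ and $m=384,512,768$, this formula equals $0.727$, $0.600$, $0.400$. Anonymous (2026, Section 5) reports medians $0.727$, $0.594$, $0.379$.

A second step sees correlations with the first residual, and these can expose a deep coordinate directly. How many steps remove the dependence on depth remains open.

## A Gaussian Estimates and the Limit Theorem

Put
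$$\omega=n/m,\quad L=\omega^{1/4},\quad K=XX^\top,\quad \hat y=y/\|y\|_2,\quad \tilde a=\sqrt m\,a/t,\quad s=\sqrt m\,b.$$
Then $\|s\|_2^2\le Cm$ and $\ell_j=|s_j|^{2q}/(\gamma\omega)$. We use four standard facts about an $m\times N$ standard Gaussian matrix $Z$.

- **(G1)** With probability at least $1-2e^{-x^2/2}$, all $\min(m,N)$ singular values of $Z$ lie within $\sqrt{\min(m,N)}+x$ of $\sqrt{\max(m,N)}$ (Vershynin, 2012, Corollary 5.35).
- **(G2)** For $N\ge m+4$ and $x\ge1$, $\mathbb P\{\|Z^\dagger\|\ge ex\sqrt N/(N-m+1)\}\le x^{-(N-m+1)}$ (Halko et al., 2011, Proposition 10.4).
- **(G3)** For $N\ge m$ and fixed $\Xi\succeq0$, $\|Z\Xi Z^\top-(\operatorname{tr}\Xi)I\|\le C\sqrt{mN}\|\Xi\|$ with probability at least $1-2e^{-m}$. This is Bernstein's inequality on a $1/4$-net of the sphere.
- **(G4)** For smooth $h$ and $p\ge1$, $\mathbb E|h(Z)-\mathbb Eh(Z)|^p\le C_p\mathbb E\|\nabla h(Z)\|_F^p$ (Pisier, 1986).

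The proof of (G4) integrates along the arc $Z\cos\vartheta+Z'\sin\vartheta$, where $Z'$ is an independent copy. If $N\ge2m$, the rows of $Z$ and $Z'$ are almost surely linearly independent, so the whole arc has full row rank. Smoothness on matrices of full row rank therefore suffices.

**Lemma 11 (Coordinates of the first fit).** *For each fixed $p\ge1$ and all large $n$, $\max_j\mathbb E|\tilde a_j-s_j|^p\le C_p$.*

*Proof.* Since $t\ge m/n$, it suffices to bound $a_j-tb_j$ by $C_p\sqrt m/n$ in $L^p$. Write $X=Z\Sigma^{1/2}$ and $P=X^\dagger X$, so that $a_j=e_j^\top P\beta^\star+x_j^\top K^{-1}\xi$. By (G2), every fixed $L^p$ norm of $\|K^{-1}\|$ is $O(1/n)$. Given $X$, the noise term is Gaussian with standard deviation $\sigma\|K^{-1}x_j\|_2$, so it obeys the required bound.

The differential of $P$ is $X^\dagger(dX)(I-P)$ plus its transpose. The gradient of $e_j^\top P\beta^\star$ with respect to $Z$ thus has norm at most $C\|K^{-1}\|(\|x_j\|_2+\|X\beta^\star\|_2)$. By (G4) and Hölder's inequality, its fluctuation obeys the required bound. It remains to show
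$$\|\mathbb EP-t\Sigma(I+t\Sigma)^{-1}\|\le C\sqrt m/n. \tag{8}$$

Work in an eigenbasis of $\Sigma$, with eigenvalues $\mu_l$. The columns of $X$ become $\sqrt{\mu_l}z_l$, with independent standard Gaussian $z_l$. Changing the sign of a column shows that $\mathbb EP$ is diagonal. Put $K_l=K-\mu_lz_lz_l^\top$ and $\phi(x)=x/(1+x)$. Sherman–Morrison gives $P_{ll}=\phi(\mu_lz_l^\top K_l^{-1}z_l)$.

Let $\bar t=\mathbb E\operatorname{tr}K^{-1}=O(m/n)$. Three estimates compare $z_l^\top K_l^{-1}z_l$ with $\bar t$:

- Given $K_l$, it has mean $\operatorname{tr}K_l^{-1}$ and variance at most $2m\|K_l^{-1}\|^2$.
- The rank-one update gives $0\le\operatorname{tr}K_l^{-1}-\operatorname{tr}K^{-1}\le\|K_l^{-1}\|$.
- The gradient of $\operatorname{tr}K^{-1}$ has norm at most $C\sqrt m\|K^{-1}\|^{3/2}$.

By (G2) and (G4), $\mathbb E|z_l^\top K_l^{-1}z_l-\bar t|\le C\sqrt m/n$. Since $\phi$ is 1-Lipschitz, $|\mathbb EP_{ll}-\phi(\mu_l\bar t)|\le C\sqrt m/n$. Summing over $l$ gives $|m-\sum_l\phi(\mu_l\bar t)|\le C\sqrt m$. The function $x\mapsto\sum_l\phi(\mu_lx)$ equals $m$ at $t$ and has derivative at least $n/(1+\kappa)^2$ on $[0,1]$. So $|\bar t-t|\le C\sqrt m/n$, and (8) follows. □

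**Lemma 12 (All diagonal weights at once).** *With probability at least $1-2e^{-m}$, every $d\in\mathbb R^n$ satisfies*
$$\|X\operatorname{diag}(d)X^\top\|\le C\big(m\|d\|_\infty+\sqrt n\|d\|_2\big).$$

*Proof.* Apply (G1) to each column set $J$ of size $l$, with $x^2=2m+4l\log(en/l)$. A union bound gives, for all $J$,
$$\|X_J\|^2\le C\Big(m+\sum_{i\le|J|}\log(en/i)\Big).$$
Replacing $d$ by $|d|$ cannot decrease the norm. Relabel so that $d_1\ge\dots\ge d_n\ge d_{n+1}=0$. Then
$$X\operatorname{diag}(d)X^\top=\sum_l(d_l-d_{l+1})X_{[l]}X_{[l]}^\top$$
has norm at most $C\{md_1+\sum_id_i\log(en/i)\}$. Finish with Cauchy–Schwarz and $\sum_i\log^2(en/i)\le5n$. □

**Lemma 13 (Gram matrix of the low-weight columns).** *Fix an even continuous function $h$ with $0\le h(x)\le1+|x|^{2q}$, and put $h_L(x)=h(x)\mathbf 1\{|x|^{2q}\le L\}$. In operator norm,*
$$\frac1n\sum_jh_L(\tilde a_j)x_jx_j^\top=\mathbb E[h(G)]\,(I-\hat y\hat y^\top)+\mathbb E[G^2h(G)]\,\hat y\hat y^\top+o_{\mathbb P}(1).$$

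*Proof.* We first decouple the design from $y$. By the normalization, $y\sim N(0,I_m)$, and $X-y(\Sigma\beta^\star)^\top$ is independent of $y$. Let $y'$ be an independent copy of $y$, and set
$$\tilde X=X+(y'-y)(\Sigma\beta^\star)^\top,\qquad g=\tilde X^\top\hat y.$$
Then $\tilde X$ has the law of $X$, is independent of $y$, and satisfies $\|\tilde X-X\|=O_{\mathbb P}(\sqrt m)$. In particular $g\sim N(0,\Sigma)$.

By (G3), $\|K/n-I\|=o_{\mathbb P}(1)$. Thus $\nu=(\sqrt m/t)K^{-1}y$ satisfies $\|\nu-\hat y\|_2=o_{\mathbb P}(1)$. Since $\tilde a=X^\top\nu$, we get $\|\tilde a-g\|_2=o_{\mathbb P}(\sqrt n)$.

Next we replace the weights. Put $d_j=h_L(\tilde a_j)-h_L(g_j)$, and let $\iota$ be an independent uniform index. Then $\tilde a_\iota-g_\iota\to0$ in probability and $g_\iota\sim N(0,1)$, so $d_\iota\to0$ in probability. At most $Cm$ indices have $|s_j|>1$. Applying Lemma 11 to the others gives
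$$\mathbb Ed_\iota^4\le C+C(1+L)^4m/n\le C.$$
By uniform integrability, $\mathbb E\|d\|_2^2=o(n)$. Since $mL=o(n)$, Lemma 12 shows that replacing the weights by $D=\operatorname{diag}(h_L(g_j))$ changes the sum by $o_{\mathbb P}(n)$. Replacing $X$ by $\tilde X$ then changes it by $O_{\mathbb P}(L\sqrt{mn})=o_{\mathbb P}(n)$.

It remains to evaluate $\tilde XD\tilde X^\top$. Condition on $y$ and use an orthonormal basis of $\mathbb R^m$ that starts with $\hat y$. The first row of $\tilde X$ is $g^\top$. The other rows form $Z\Sigma^{1/2}$, with $Z$ standard Gaussian and independent of $g$. The three blocks are as follows.

- The first diagonal entry is $\sum_jg_j^2h_L(g_j)$.
- The off-diagonal block $Z\Sigma^{1/2}Dg$ has norm $O_{\mathbb P}(L\sqrt{mn})$.
- By (G3) and $\Sigma_{jj}=1$, the remaining block is $\sum_jh_L(g_j)\,I+O_{\mathbb P}(L\sqrt{mn})$.

For an even function $\psi$, the Hermite expansion gives $|\operatorname{Cov}(\psi(g_i),\psi(g_j))|\le\Sigma_{ij}^2\operatorname{Var}\psi(G)$. Also $\sum_{i,j}\Sigma_{ij}^2\le\kappa n$. Both scalar sums, divided by $n$, therefore have variance $O(1/n)$. Their means converge to the stated expectations. □

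**Proof of Theorem 1.** Put $w_j=|\tilde a_j|^{2q}$. These weights define the same estimator as (2). Let $H=\{j:w_j>L\}$ and $K_0=\sum_{j\notin H}w_jx_jx_j^\top$. Since $\mathbb E|G|^{2q+2}=(2q+1)\gamma$, Lemma 13 gives
$$\gamma nK_0^{-1}=(I+2q\hat y\hat y^\top)^{-1}+o_{\mathbb P}(1)=I-\theta\hat y\hat y^\top+o_{\mathbb P}(1). \tag{9}$$

*Step 1: the columns in $H$ have their population geometry.* We have $H\subset H_0\cup J$, where
$$H_0=\{j:2|s_j|>L^{1/(2q)}\},\qquad J=\{j:2|\tilde a_j-s_j|>L^{1/(2q)}\}.$$
The set $H_0$ is deterministic, of size at most $CmL^{-1/q}=o(m)$. Lemma 11 with $p\ge24q$ gives $\mathbb E|J|\le Cn\omega^{-3}$. So $|J|\le n\omega^{-2}=o(m)$ with probability tending to one. The number of sets of at most this size is bounded by $(e\omega^2)^{m/\omega}=e^{o(m)}$.

Fix one such set $J'$ and a tolerance $\eta\in(0,1)$. The matrix $[y,X_{H_0\cup J'}]$ has independent, identically distributed centered Gaussian rows and $o(m)$ columns. By (G1), its empirical covariance lies between $1-\eta$ and $1+\eta$ times its population covariance, outside probability $2e^{-c\eta^2m}$. A union bound over $J'$ gives this property for $[y,X_H]$ with probability tending to one.

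Write $\mathcal R(u)=\|\beta^\star-u\|_\Sigma^2+\sigma^2$. By polarization, uniformly over $u$ supported on $H$,
$$\frac{\|y-Xu\|_2^2}{m}=(1+o_{\mathbb P}(1))\mathcal R(u),\qquad \frac{y^\top(y-Xu)}{m}=1-\langle\beta^\star,u\rangle_\Sigma+o_{\mathbb P}(1)\sqrt{\mathcal R(u)}.$$
Define $\bar Q(u)=\mathcal R(u)-\theta(1-\langle\beta^\star,u\rangle_\Sigma)^2$. Cauchy–Schwarz gives $\bar Q\ge(1-\theta)\mathcal R$. Together with (9), this yields, uniformly over the same $u$,
$$\gamma\omega\,(y-Xu)^\top K_0^{-1}(y-Xu)=(1+o_{\mathbb P}(1))\bar Q(u). \tag{10}$$
Expanding gives $\bar Q(u)=(1-\theta)(1-2\langle\beta^\star,u\rangle_\Sigma)+u^\top Au$. Since $A\beta^\circ=(1-\theta)\Sigma\beta^\star$, the functions $\bar Q$ and $Q$ differ by a constant.

*Step 2: eliminate the other columns.* Let $\hat u$ be $\widehat\beta_q$ with its coordinates outside $H$ set to zero. Put $\hat\ell_j=w_j\mathbf 1\{j\in H\}/(\gamma\omega)$. The least weighted cost of fitting a vector $v$ with columns outside $H$ is $v^\top K_0^{-1}v$. So $\hat u$ minimizes the left side of (10) plus $\sum_ju_j^2/\hat\ell_j$, and the minimum equals $\gamma\omega\sum_j\widehat\beta_{q,j}^2/w_j$.

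Comparison with $u=0$ bounds this minimum by $1+o_{\mathbb P}(1)$. Since $w_j\le L$ outside $H$,
$$\|\widehat\beta_q-\hat u\|_2^2=O_{\mathbb P}(L/\omega)=o_{\mathbb P}(1).$$
By (10), $\hat u$ also minimizes $\bar Q(u)+\sum_ju_j^2/\hat\ell_j$ up to an additive $o_{\mathbb P}(1)$. Strong convexity gives $\|\hat u-u(\hat\Pi)\|_2=o_{\mathbb P}(1)$, where $\hat\pi_j=\hat\ell_j/(1+\hat\ell_j)$.

*Step 3: replace the random penalties.* The function $\pi(x)=|x|^{2q}/(1+|x|^{2q})$ is bounded and uniformly continuous. With $R=(\gamma\omega)^{1/(2q)}\to\infty$, we have
$$\pi_j^\star=\pi(s_j/R),\qquad |\hat\pi_j-\pi(\tilde a_j/R)|\le L/(\gamma\omega).$$
Lemma 11 therefore gives $\max_j\mathbb E(\hat\pi_j-\pi_j^\star)^2\to0$. The vector $v(\Pi^\star)$ is deterministic and bounded, so (6) gives
$$\mathbb E\|u(\hat\Pi)-u^\star\|_2^2\le C\sum_jv_j(\Pi^\star)^2\,\mathbb E(\hat\pi_j-\pi_j^\star)^2\to0.$$
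Combining this with Step 2 proves the theorem. □

## B Proof of the Upper Bound

**Proof of Theorem 6.** Theorem 1 holds along every sequence, hence uniformly over $m\in(M,2M]$. It suffices to bound the deterministic error $\|u^\star-\beta^\star\|_\Sigma$.

Let $z$ be the $r$th conjugate gradient iterate. Its residual has the form $\beta^\star-z=\prod_i(I-\Sigma/\vartheta_i)\beta^\star$, with at most $r$ factors. The $\vartheta_i$ are zeros of an orthogonal polynomial for a positive measure on the spectrum of $\Sigma$, so they lie in $[1/\kappa,\kappa]$. Expanding the product gives
$$|z_j|\le Ch_j,\qquad h_j:=\max_{1\le l\le r}|(\Sigma^l\beta^\star)_j|.$$
We have $\|h\|_2\le C$. The row-sum condition gives $\|h\|_1\le rB^r\|\beta^\star\|_1\le C\sqrt k$.

Put $t_0=M/n$. For large $n$, the points $x_m=t(m)/t_0$ with $m\in(M,2M]$ lie in $[1,3]$. They are $1/M$-separated, because the trace in (3) has derivative at most $n$ in $t$. By (7), $b_j=P_j(x_m)+R_j(m)$, where
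$$P_j(x)=\sum_{l=1}^r(-t_0x)^{l-1}(\Sigma^l\beta^\star)_j,\qquad \|R(m)\|_2\le Ct_0^r.$$
Some coefficient of $P_j$ has magnitude at least $t_0^{r-1}h_j$. Equivalence of norms gives $\sup_{[1,3]}|P_j|\ge ct_0^{r-1}h_j$.

For $0<\eta<1/2$, define $D_m=\{j:|b_j|<\eta^2t_0^{r-1}/\sqrt k\}$. Each $j\in D_m$ falls into one of three cases.

1. *$h_j\le\eta/\sqrt k$.* These indices contribute at most $\eta\|h\|_1/\sqrt k\le C\eta$ to $\sum_jh_j^2$.

2. *$h_j>\eta/\sqrt k$ and $|P_j(x_m)|\le2\eta t_0^{r-1}h_j$.* The Remez inequality states that $\sup_I|P|\le(4|I|/|U|)^r\sup_U|P|$ for a polynomial of degree at most $r$ and a measurable subset $U$ of an interval $I$ (Borwein & Erdélyi, 1995, Section 5.1). So the set of $x\in[1,3]$ with $|P_j(x)|\le2\eta t_0^{r-1}h_j$ has measure at most $C\eta^{1/r}$. It is a union of at most $r$ intervals. For each $j$, this case thus occurs for a fraction at most $C(\eta^{1/r}+1/M)$ of the sample sizes. For $r=1$ it never occurs, since $|P_j|=h_j$.

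3. *Neither of the above.* Then $|R_j(m)|\ge|P_j(x_m)|-|b_j|>\eta t_0^{r-1}h_j$. These indices contribute at most $Ct_0^2/\eta^2$ to $\sum_jh_j^2$.

Consequently,
$$\frac1M\sum_{M<m\le2M}\|z_{D_m}\|_2^2\le C\big(\eta^{1/r}+1/M+t_0^2/\eta^2\big). \tag{11}$$
Outside $D_m$, the definitions of $\ell_j$ and $m_r$ give
$$\ell_j\ge c\,\eta^{4q}(M/m_r)^{(2r-1)q+1}. \tag{12}$$

Let $\eta\to0$ so slowly that (11) vanishes and (12) diverges. By Markov's inequality, $\|z_{D_m}\|_2=o(1)$ outside a set of $o(M)$ sample sizes. For $r=1$ this holds for all of them. Evaluate (4) at $(z-z_{D_m})/(1+2q\delta_r^2)$. The penalty is $o(1)$ by (12). By Proposition 5(1), the value of $Q$ is $f(\delta_r)+o(1)$. Proposition 5(2) now gives $\|u^\star-\beta^\star\|_\Sigma\le\Psi(\delta_r)+o(1)$.

Without the row-sum condition, restrict the three cases to $j\in S$. Case 1 then contributes at most $\eta^2$, so $\|z_{S\cap D_m}\|_2=o(1)$ outside $o(M)$ sample sizes, again with no exceptions for $r=1$. Evaluate (4) at $z_{S\setminus D_m}$. Since $\|\beta^\star-z_S\|_2\le\|\beta^\star-z\|_2$, the minimum is at most $\|\beta^\star-z_S\|_\Sigma^2+o(1)\le\kappa\delta_r^2+o(1)$. Finally, $\|u^\star-\beta^\star\|_\Sigma^2\le(2q+1)Q(u^\star)$. □

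## C Proofs of the Lower Bounds

**The extremal block.** Index coordinates by $0,\dots,r$. Put $d_0=d_r=1$ and $d_i=2$ otherwise. Let $W$ be symmetric and tridiagonal, with zero diagonal and $W_{i,i+1}=(d_id_{i+1})^{-1/2}$. Conjugation by $\operatorname{diag}(\sqrt{d_i})$ turns $W$ into the transition matrix of the reflecting walk, so $\|W\|\le1$. Hence
$$\Gamma=I-\rho W$$
has unit diagonal, condition number at most $(1+\rho)/(1-\rho)=\kappa$, and absolute row sums below 3.

Set $\varphi_i=\sqrt{d_i}\,T_{r-i}(1/\rho)$. The Chebyshev recurrence gives $\Gamma\varphi=c_0e_0$, where $c_0=T_r(1/\rho)-\rho T_{r-1}(1/\rho)>0$. Therefore
$$\|\varphi\|_\Gamma^2=c_0/\chi_r,\qquad (\Gamma^{-1})_{rr}=(\Gamma^{-1})_{00}=1/(c_0\chi_r),$$
where the equality of the two diagonal entries follows from reflection symmetry. The least value of $\|v\|_\Gamma^2$ with prescribed $v_r$ is $v_r^2/(\Gamma^{-1})_{rr}$. Since $\varphi_r=1$,
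$$\min_{u:\,u_r=x}\frac{\|\varphi-u\|_\Gamma}{\|\varphi\|_\Gamma}=\chi_r|1-x|. \tag{13}$$

Let $\Sigma$ be block diagonal, with $\lfloor k/(r+1)\rfloor$ copies of $\Gamma$ followed by an identity matrix. Let $\beta^\star$ be the same multiple of $\varphi$ on each copy and zero elsewhere, with $\|\beta^\star\|_\Sigma=1$. This problem lies in $\mathcal C_k$. Write $S_r$ for the set of last coordinates of the copies. By (13), the $\Sigma$-distance from $\beta^\star$ to $V=\{u:u_{S_r}=0\}$ is $\chi_r$. The projection onto $V$ is supported on $S\setminus S_r$.

**Proof of Theorem 7.** On each copy, $b$ equals $\{(1+t)I-t\rho W\}^{-1}e_0$ times a factor of order $k^{-1/2}$. The Neumann series shows that its entry at position $i$ is of order $t^i/\sqrt k$. At that position,
$$\ell\asymp(m/m_{i+1})^{(2i+1)q+1}.$$
Outside the copies, $\ell=0$.

If $m\ll m_{r+1}$, then $\pi_j^\star\to0$ uniformly on $S_r$. By (6), setting these entries to zero changes $u^\star$ by $o(1)$. The new minimizer $u$ lies in $V$, so Proposition 5(1) gives $F\ge Q(u)\ge f(\chi_r)$. By Proposition 5(2), its error is at least $\Psi(\chi_r)$.

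If also $m\gg m_r$, then $\pi_j^\star\to1$ uniformly on $S\setminus S_r$. We may then replace $\Pi^\star$ by the indicator of that set, for which $F=Q(u)=f(\chi_r)$. Theorem 1 transfers both conclusions to $E_q$. □

**Proof of Theorem 8.** Use the covariance above with $r=1$. The number $t=t(m)$ does not depend on the target. On each copy, take $\beta^\star$ to be the same multiple of $(I+t\Gamma)\varphi$. Then $b$ is a multiple of $e_0$ on each copy, of order $k^{-1/2}$. Thus $\ell\to\infty$ at position 0, and $\ell=0$ elsewhere. Since $t\to0$, the distance from $\beta^\star$ to $V$ tends to $\chi_1=\rho$. The preceding proof gives $E_q\to\Psi(\rho)$.

Now keep this problem and use $\lfloor m/2\rfloor$ or $2m$ samples. The new solution $t'$ of (3) satisfies $|t-t'|\asymp t$. On each copy, $b$ is proportional to
$$(I+t'\Gamma)^{-1}(I+t\Gamma)e_0=e_0+(t-t')(I+t'\Gamma)^{-1}\Gamma e_0.$$
The two entries have magnitudes of order $1$ and $t$. If $m\gg m_2$, then $\ell\to\infty$ at both positions, and Corollary 3 gives $E_q\to0$. □

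**Proof of Proposition 10.** For $i\in S_r$, the sample condition gives $s_i^2\asymp mt^{2r}/k=O(1)$. By Lemma 11, $\mathbb E\tilde a_i^2=O(1)$ uniformly on $S_r$. Fix $\tau>0$ and put
$$U=\{i\in S_r:|\tilde a_i|\le\tau\},\qquad J=\{j:|\tilde a_j|>\tau\}.$$
Then $\mathbb E|U|/|S_r|\ge1-O(\tau^{-2})$.

Apply Lemma 13 to a nonzero even continuous function with values in $[0,1]$ that vanishes on $[-\tau,\tau]$. It gives $X_JX_J^\top\succeq c_\tau nI$ with probability tending to one. So there is an interpolant $\beta^J$ supported on $J$ with $\|\beta^J\|_2^2\le\|y\|_2^2/(c_\tau n)=o_{\mathbb P}(1)$.

For every $p$ and $\lambda$, comparison with $\beta^J$ shows that $\widehat\beta=\widehat\beta_{p,\lambda}$ satisfies
$$\sum_j\widehat\beta_j^2/p_j^2\le\sum_j(\beta_j^J)^2/p_j^2.$$
Monotonicity gives $p_i\le p_j$ for $i\in U$ and $j\in J$. Hence $\|\widehat\beta_U\|_2\le\|\beta^J\|_2$. Applying (13) to the copies whose last coordinate lies in $U$ gives
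$$\|\widehat\beta-\beta^\star\|_\Sigma\ge\chi_r\sqrt{|U|/|S_r|}-C\|\beta^J\|_2.$$
The right side does not depend on $p$ or $\lambda$. Let $n\to\infty$ and then $\tau\to\infty$. □
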